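# Sharp Barriers for the Stationary Error at Large Implicit Steps

Claude

*Autonomous unpublished manuscript*

### How far a change of integrator can improve the 1/α law

**Abstract.** Leplat and Hildebrand showed that Backward Euler, applied with a large stepsize $\alpha$ to a noisy accelerated gradient flow, has stationary mean-square error $O(1/\alpha)$ on smooth strongly convex objectives. We determine how far a change of integrator can improve this law. We work with frozen damping, additive Gaussian noise and exact solves, and consider general linear methods with fixed coefficients that use the same Brownian increment in every stage. Our lower bounds assume stability on quadratics at large steps, together with either A-stability or a condition number above an explicit threshold ($\kappa>2$ at the equilibrium damping).

First, every such method has error $\Omega(\alpha^{-2})$ on every quadratic. Second, an A-stable Runge–Kutta method with three proximal evaluations per step has error $O(\alpha^{-2})$ on all smooth strongly convex objectives. It cancels a nonlinear bias by means of an antithetic stage. Third, among such Runge–Kutta methods with an invertible coefficient matrix, the optimal order remains $\alpha^{-1}$, and it becomes $\alpha^{-1-\nu}$ when the Hessian is $\nu$-Hölder, $0<\nu\le1$. The improvement has a price: on a quadratic, error $O(\alpha^{-2})$ forces a contraction factor $1-O(1/\alpha)$.

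**Keywords** stochastic optimization · implicit methods · general linear methods · stationary variance · lower bounds

## 1 Introduction

**Motivation.** The method $\mathrm{IRON}_{\rm FI}$ of Leplat and Hildebrand [10] is the Backward Euler discretization of a noisy accelerated gradient flow. Its stationary mean-square error is $O(1/\alpha)$, so it decreases as the stepsize grows. The authors conclude that the integration rule can control the effect of noise. This leaves open which rule controls it best, and whether $1/\alpha$ is the limit.

We show that the $1/\alpha$ law has two separate causes. One is a variance, which a suitable stability function reduces by exactly one more power of $\alpha$. The other is a bias, which is invisible on quadratics. Removing the first is a matter of linear theory. Removing the second requires a new kind of step.

**Mathematical setup.** For a fixed damping $\gamma>0$, consider

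$$
dx_t=(v_t-x_t)\,dt,\qquad
dv_t=\Big(\frac{\mu}{\gamma}(x_t-v_t)-\frac1\gamma\nabla f(x_t)\Big)dt+\Sigma^{1/2}dW_t. \tag{1}
$$

This is the setting of [10, Theorem 3.1]. The equilibrium of the damping equation in [10] is $\gamma=\mu$. For a discretization with stepsize $\alpha$, the stationary error is

$$
\mathcal E(\alpha,f):=\limsup_{k\to\infty}\mathbb E\|x_k-x^\star\|^2 .
$$

All our bounds on $\mathcal E$ hold for every deterministic starting state.

**Minimal assumptions.** The following hold throughout.

**Assumption 1.1 (Objective).** Constants $0<\mu<L$ are fixed, and $\kappa=L/\mu$. The objective belongs to the class $\mathcal S$ of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^n$. Its minimizer is $x^\star$.

**Assumption 1.2 (Noise).** The process $W$ is a standard Brownian motion, $\Sigma\succeq0$, and $\sigma^2:=\operatorname{tr}\Sigma>0$.

For $0<\nu\le1$, let $\mathcal S^\nu$ consist of the functions in $\mathcal S$ whose Hessian is $\nu$-Hölder continuous. We set $\mathcal S^0:=\mathcal S$.

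### 1.1 Related work

*Stationary laws of implicit schemes.* Li, Abdulle and E [12] showed that implicit methods generally miss the invariant law of stiff stochastic components. For the damped linear oscillator, Burrage, Lenane and Lythe [3] characterized the implicit midpoint rule by its exact stationary density. Bréhier and Vilmart [1, Proposition 2.2] showed that a rational one-step scheme that is exact for the Ornstein–Uhlenbeck law cannot be L-stable. These works aim to preserve the variance. We follow [10] and aim to make it small.

*Barriers and speed–noise trade-offs.* Relating A-stability to functions with positive real part goes back to Dahlquist [5]; see also [7]. Trade-offs between convergence rate and noise amplification for explicit first-order methods are studied in [13,14]. We also use a known bound for a transfer function with prescribed poles in terms of its $H^2$ norm; see [9], where it is credited to De Bruyne and coauthors.

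*Stationary bias.* Stochastic approximation with a small constant step has a bias proportional to the step for smooth drifts [6]. For nonsmooth drifts the bias can be proportional to its square root [15]. Both papers reduce the leading term by extrapolation. The bias found here is a large-step analogue. We remove it with the classical idea of antithetic variates [8], built into a Runge–Kutta tableau.

*Positioning.* To our knowledge, the best previous large-step bound for (1) on $\mathcal S$ is the $O(1/\alpha)$ bound of [10], and no lower bound over classes of integrators was known. Our results compare integration rules at a common stepsize. They do not give a better estimator per unit of observed Brownian path, since the smaller error comes with a longer memory.

### 1.2 Contributions

We call a method *admissible* if it is stable on quadratics at large steps, and either it is A-stable or $2\gamma L>(\gamma+\mu)^2$. Definition 2.1 gives the details. A Runge–Kutta method is *nonsingular* if its coefficient matrix is invertible. This covers Backward Euler and the Gauss, Radau IIA and Lobatto IIIC families.

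First, every admissible general linear method has error $\Omega(\alpha^{-2})$ on every quadratic, whatever its number of stages or its memory (Theorem 3.1).

Second, we construct an A-stable Runge–Kutta method with error $O(\sigma^2/\alpha^2)$ on all of $\mathcal S$ (Theorem 3.2). It needs no more smoothness than [10] and uses the same kind of proximal subproblem.

Third, we find the optimal order for admissible nonsingular Runge–Kutta methods on each class $\mathcal S^\nu$ (Theorem 3.3). In particular, none of them improves the order of Backward Euler on $\mathcal S$.

Finally, we find the optimal constant on quadratics among A-stable Runge–Kutta methods of order at least three (Proposition 3.2).

| Admissible methods | Objectives | Optimal order | Attained by |
|---|---|---|---|
| general linear | $\mathcal S$, or quadratics alone | $\alpha^{-2}$ | antithetic method (7) |
| nonsingular Runge–Kutta | $\mathcal S^\nu$, $0<\nu\le1$ | $\alpha^{-1-\nu}$ | two-stage Gauss |
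| nonsingular Runge–Kutta | $\mathcal S$ | $\alpha^{-1}$ | Backward Euler [10] |

### 1.3 Notation

Norms are Euclidean, and $\mathbf 1$ is the all-ones vector. We write $\mathbb E_k$ for expectation conditional on the first $k$ steps, and $\sigma_\alpha:=\sigma/\sqrt\alpha$. Unless stated otherwise, the positive constants $c,C$ depend only on $\mu,L,\gamma$ and the method. A matrix is Hurwitz if all its eigenvalues have negative real part.

### 1.4 Organization of the paper

Section 2 defines the methods. Section 3 states the results, and Section 4 gives pseudocode. Section 5 concludes. The longer proofs are in the appendix.

## 2 Model - From flow to general linear step

### Step 1: A convenient form of the flow

Translate so that $x^\star=0$, and put

$$
\phi=f/\gamma,\quad m=\mu/\gamma,\quad \ell=L/\gamma,\quad \beta=1+m,\quad w=v+mx,\quad z=(x,w).
$$

Then (1) reads $dz=F(z)\,dt+(0,\Sigma^{1/2}dW)$, with

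$$
F(x,w)=\big(w-\beta x,\,-\nabla\phi(x)\big).
$$

During step $k$ the integrator sees the vector field

$$
F_k:=F+N_k,\qquad N_k=(0,\zeta_k),\qquad
\zeta_k=\alpha^{-1}\Sigma^{1/2}(W_{(k+1)\alpha}-W_{k\alpha}). \tag{2}
$$

The $\zeta_k$ are independent, with law $\mathcal N(0,\Sigma/\alpha)$.

### Step 2: General linear methods

A general linear method [4] stores $r$ vectors $y_k^{(1)},\dots,y_k^{(r)}\in\mathbb R^{2n}$ and computes finitely many stages $Y_i$:

$$
\begin{aligned}
Y_i&=\sum_jU_{ij}\,y_k^{(j)}+\alpha\sum_jA_{ij}F_k(Y_j),\\
y_{k+1}^{(i)}&=\sum_jV_{ij}\,y_k^{(j)}+\alpha\sum_jB_{ij}F_k(Y_j),
\qquad z_k=\sum_j\mathbf c_j\,y_k^{(j)} .
\end{aligned} \tag{3}
$$

The coefficients are real and do not depend on $\alpha$ or $f$. We require preconsistency: some vector $\mathbf u$ satisfies $U\mathbf u=\mathbf 1$, $V\mathbf u=\mathbf u$ and $\mathbf c^\top\mathbf u=1$. Such methods commute with the changes of variables in Step 1.

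The class contains the linear multistep methods. It also contains the Runge–Kutta methods, for which $r=1$, $U=\mathbf 1$, $V=\mathbf c=1$ and $B=b^\top$. The stability matrix is

$$
M(t)=V+tB(I-tA)^{-1}U .
$$

For a Runge–Kutta method it is the scalar stability function $R(t)$.

**Definition 2.1 (Admissible methods).**

1. A method is *stable* if the following holds for each $a\in[m,\ell]$ and all sufficiently large $\alpha$. For $\phi(x)=ax^2/2$, the stage equations are uniquely solvable, and the noiseless iteration tends to zero from every state.
2. It is *A-stable* if $M(t)$ has spectral radius at most one whenever $\operatorname{Re}t<0$ and $I-tA$ is invertible.
3. It is *admissible* if it is stable, and either it is A-stable or

$$
2\gamma L>(\gamma+\mu)^2 . \tag{4}
$$

For $\gamma=\mu$, condition (4) is $\kappa>2$. A consistent A-stable Runge–Kutta method is always admissible, because $|R|<1$ in the open left half-plane by the maximum principle.

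### Step 3: Resolvent form and the antithetic method

The resolvent $\mathcal R_h=(\mathrm{Id}-hF)^{-1}$ costs one proximal evaluation. Eliminating $w$ shows that $(x,w)=\mathcal R_h(q_1,q_2)$ is given by

$$
x=\operatorname{prox}_{\lambda f}\Big(\frac{q_1+hq_2}{1+\beta h}\Big),\qquad
\lambda=\frac{h^2}{\gamma(1+\beta h)},\qquad
w=\beta x+\frac{x-q_1}{h}. \tag{5}
$$

In this notation, $\mathrm{IRON}_{\rm FI}$ is $z_{k+1}=\mathcal R_\alpha(z_k+\alpha N_k)$.

Our method is the Runge–Kutta method with

$$
A=\frac14\begin{pmatrix}0&0&0&0\\0&1&0&0\\-2&0&1&0\\3&2&-2&1\end{pmatrix},\qquad
b^\top=\frac14\,(3,\,2,\,-2,\,1). \tag{6}
$$

It has classical order two, since $b^\top\mathbf 1=1$ and $b^\top A\mathbf 1=1/2$.

Set $h=\alpha/4$ and $q_k=z_k-hF(z_k)$. The stages satisfy $Y_1=z_k$, $Y_4=z_{k+1}$ and

$$
Y_2-Y_3=h\,[\,2F_k(z_k)+F_k(Y_2)-F_k(Y_3)\,].
$$

The step can therefore be written as

$$
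\begin{aligned}
Y_2&=\mathcal R_h(z_k+hN_k),& Y_3&=\mathcal R_h(2q_k-z_k-hN_k),\\
q_{k+1}&=q_k+2(Y_2-Y_3),& z_{k+1}&=\mathcal R_h(q_{k+1}).
\end{aligned} \tag{7}
$$

Applying (7) to a linear field gives $R(t)=\big(\frac{1+t/4}{1-t/4}\big)^2$, so the method is A-stable.

The noise has opposite signs in $Y_2$ and $Y_3$, and we call (7) the *antithetic method*. The sign change comes from the explicit first stage. Like every method (3), it uses the gradient and the noise only through their sum $F_k$.

## 3 Theory

### 3.1 Operator-theoretic background

Let $g=(\nabla\phi)^{-1}=\nabla\phi^*$. The conjugate $\phi^*$ is $1/\ell$-strongly convex and $1/m$-smooth, and $g(0)=0$. The inverse of $-F$ is the Lipschitz map

$$
G(p_1,p_2)=\big(g(p_2),\ \beta g(p_2)-p_1\big). \tag{8}
$$

In particular, $F_k$ vanishes at $Z_k:=G(N_k)=(g(\zeta_k),\beta g(\zeta_k))$. Here $g(\zeta_k)$ is the minimizer of a randomly tilted objective. We denote its mean by

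$$
\bar x_\alpha:=\mathbb E\,g(\zeta_0).
$$

**Lemma 3.1 (Large-step resolvent).** For $h\ge C$ and all $q$,

$$
\|\mathcal R_h(q)\|\le C\|q\|/h,\qquad \|\mathcal R_h(q)-G(q/h)\|\le C\|q\|/h^2 .
$$

*Proof.* The point $Y=\mathcal R_h(q)$ satisfies $Y=G((q-Y)/h)$. Let $\Lambda$ be a Lipschitz constant of $G$. For $h\ge2\Lambda$ we get $\|Y\|\le2\Lambda\|q\|/h$. Moreover, $\|Y-G(q/h)\|\le\Lambda\|Y\|/h$. ∎

The next lemma is the known bound mentioned in Section 1.1. We include a proof for completeness.

**Lemma 3.2 (Noise gain with prescribed poles).** Let $\mathbf M\in\mathbb R^{d\times d}$ have eigenvalues $\xi_1,\dots,\xi_d$ in the open unit disc. Let $\eta_j=p^\top\mathbf M^jq$ with $p,q\in\mathbb R^d$. Then

$$
\Big(\sum_{j\ge0}\eta_j\Big)^2\le T\sum_{j\ge0}\eta_j^2,\qquad
T:=\sum_{i=1}^d\frac{1-|\xi_i|^2}{|1-\xi_i|^2}=\operatorname{tr}\big[(I+\mathbf M)(I-\mathbf M)^{-1}\big].
$$

**Proof.** See Appendix A.1.

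### 3.2 A barrier for general linear methods

For $\phi(x)=ax^2/2$ we have $F(z)=J_az$, with

$$
J_a=\begin{pmatrix}-\beta&1\\-a&0\end{pmatrix}.
$$

This matrix is Hurwitz. Its eigenvalues $s_\pm(a)$ are the roots of $s^2+\beta s+a$. For a stable method, define the rational function

$$
\Phi(t):=\operatorname{tr}\big[(I+M(t))(I-M(t))^{-1}\big],
$$

and set $T(\alpha,a):=\Phi(\alpha s_+(a))+\Phi(\alpha s_-(a))$.

**Proposition 3.1 (Variance bound).** Consider a stable method and a quadratic $f\in\mathcal S$ with Hessian eigenvalues $\gamma a_1,\dots,\gamma a_n$. For all large $\alpha$, each $T(\alpha,a_i)$ is positive, and

$$
\mathcal E(\alpha,f)\ge\frac{\sigma^2}{\alpha\,\ell^2\max_iT(\alpha,a_i)} .
$$

**Proof.** See Appendix A.2.

**Lemma 3.3 (Growth at infinity).** For an admissible method, $\Phi(t)=O(|t|)$ as $|t|\to\infty$.

**Proof.** See Appendix A.3.

**Theorem 3.1 (The $\alpha^{-2}$ barrier).** Let $f\in\mathcal S$ be any quadratic.

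1. Every admissible general linear method satisfies
$$
\liminf_{\alpha\to\infty}\alpha^2\,\mathcal E(\alpha,f)\ge c\,\sigma^2 .
$$
2. For a stable method, let $\varrho_\alpha$ be the spectral radius of the noiseless iteration on $f$. For all large $\alpha$,
$$
\mathcal E(\alpha,f)\ge\frac{1-\varrho_\alpha}{4r\ell^2}\cdot\frac{\sigma^2}{\alpha}.
$$

*Proof.* The roots $s_\pm(a)$ are bounded, and bounded away from zero, on $[m,\ell]$. Lemma 3.3 thus gives $T(\alpha,a)\le C\alpha$ for large $\alpha$, and Item 1 follows from Proposition 3.1.

As shown in Appendix A.2, $T(\alpha,a_i)$ is the sum in Lemma 3.2 for a matrix of size $2r$. Each of its terms is at most $(1+\varrho_\alpha)/(1-\varrho_\alpha)\le2/(1-\varrho_\alpha)$. This proves Item 2. ∎

**Interpretation.** The quantity $T$ bounds the number of noise samples that the method effectively averages. Stability in a sector forces $\Phi$ to have nonnegative real part there, which limits this number to $O(\alpha)$. Item 2 shows that $1/\alpha$ is optimal if the contraction factor stays away from one. It also shows that error $O(\alpha^{-2})$ requires $1-\varrho_\alpha=O(1/\alpha)$.

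**Remark 3.1 (The threshold in (4) is sharp).** Suppose $2\gamma L<(\gamma+\mu)^2$. Take the three-stage method with $A_{ij}=1$ for $j\le i$, $A_{ij}=0$ otherwise, and $b^\top=(0,0,1)$. Then $R(t)=1+t/(1-t)^3$, so

$$
R(\alpha J_a)=I-\alpha^{-2}J_a^{-2}+O(\alpha^{-3}).
$$

Now $|\arg(-s_\pm(a))|<\pi/4$, so $-J_a^{-2}$ is Hurwitz. The iteration therefore contracts by $1-c\alpha^{-2}$ in a suitable inner-product norm. The noise injected per step, $(I-R(\alpha J_a))Z_k$, has variance $O(\alpha^{-5})$. Hence this stable method has error $O(\alpha^{-3})$ on every quadratic in $\mathcal S$.

### 3.3 Attaining the barrier on all smooth strongly convex objectives

At large $\alpha$, the antithetic method behaves like a small explicit step for a damped oscillator whose potential is built from $\phi^*$. The next lemma controls such recursions.

**Lemma 3.4 (Dual drift).** Let $\Psi$ be $1/\ell$-strongly convex and $1/m$-smooth, with minimizer $0$. For $u=(u_1,u_2)\in\mathbb R^{2n}$, put

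$$
K_\Psi(u)=\big(\nabla\Psi(u_2),\ \beta\nabla\Psi(u_2)-u_1\big).
$$

Suppose that an adapted, square-integrable sequence with increments $\Delta_k=u_{k+1}-u_k$ satisfies

$$
\|\mathbb E_k\Delta_k+\delta K_\Psi(u_k)\|\le C_0(\delta^2\|u_k\|+\delta\varepsilon),\qquad
\mathbb E_k\|\Delta_k\|^2\le C_0(\delta^2\|u_k\|^2+\varepsilon^2).
$$

Then there are $\delta_0,c,C>0$, depending only on $m,\ell,C_0$, such that for $0<\delta\le\delta_0$,

$$
\mathbb E\|u_k\|^2\le C(1-c\delta)^k\,\mathbb E\|u_0\|^2+C\varepsilon^2/\delta .
$$

**Proof.** See Appendix A.4.

**Theorem 3.2 (Stationary error $O(\alpha^{-2})$).** There are $\alpha_0,c,C>0$, depending only on $(\mu,L,\gamma)$, with the following property. For every $f\in\mathcal S$, every $\alpha\ge\alpha_0$ and every $k\ge0$, the antithetic method (7) satisfies

$$
\mathbb E\big[\|x_k-x^\star\|^2+\|v_k-x^\star\|^2\big]
\le C\Big(1-\frac c\alpha\Big)^{k}\big(\|x_0-x^\star\|^2+\|v_0-x^\star\|^2\big)+\frac{C\sigma^2}{\alpha^2}.
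$$

**Proof.** See Appendix A.5.

**Takeaway.** By Theorem 3.1, the error term is optimal in order among admissible methods. At that error, the order $1/\alpha$ of the contraction rate is optimal as well. The proof uses only that the $\zeta_k$ are independent and identically distributed, symmetric, and satisfy $\mathbb E\|\zeta_k\|^2=\sigma^2/\alpha$.

### 3.4 Nonsingular Runge–Kutta methods

On quadratics, the stability function determines a Runge–Kutta method, and the antithetic method coincides with two implicit midpoint half-steps. On nonlinear objectives, its explicit stage turns out to be essential.

For a nonsingular method, put $e^\top=b^\top A^{-1}$ and $d=A^{-1}\mathbf 1$. Since $1-R(t)=b^\top(A-t^{-1}I)^{-1}\mathbf 1$, we have

$$
1-R(t)=\sum_ie_i+\frac1t\sum_ie_id_i+O(|t|^{-2}). \tag{9}
$$

**Lemma 3.5 (One-step expansion).** For a nonsingular Runge–Kutta method, $f\in\mathcal S$ and $\alpha\ge C$, the stage equations have a unique solution. Moreover,

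$$
z_{k+1}=z_k+\sum_ie_i\Big[G\Big(N_k+\frac{d_i}{\alpha}(z_k-Z_k)\Big)-z_k\Big]+\rho_k,\qquad
\|\rho_k\|\le\frac{C\|z_k-Z_k\|}{\alpha^2}.
$$

**Proof.** See Appendix A.6.

**Theorem 3.3 (Optimal order for nonsingular methods).** Let $0\le\nu\le1$.

1. For every admissible nonsingular Runge–Kutta method there is an $f\in\mathcal S^\nu$, independent of $\alpha$, such that
$$
\liminf_{\alpha\to\infty}\alpha^{1+\nu}\,\mathcal E(\alpha,f)>0 .
$$
2. For every $f\in\mathcal S$ and $\alpha\ge C$, the two-stage Gauss method satisfies
$$
\limsup_{k\to\infty}\mathbb E\|x_k-\bar x_\alpha\|^2\le C\sigma^2/\alpha^2 .
$$
Consequently, $\mathcal E(\alpha,f)=O(\alpha^{-1-\nu})$ for every $f\in\mathcal S^\nu$.

**Proof.** See Appendix A.7.

**Interpretation.** Every stage of a nonsingular method lands near the tilted minimizer $g(\zeta_k)$. Averaging these points gives $\bar x_\alpha$ rather than $x^\star$. If the curvature jumps at $x^\star$, the two can differ by order $\alpha^{-1/2}$. The antithetic method is driven instead by $g(\zeta_k)-g(-\zeta_k)$, which has mean zero for every $f$.

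**Remark 3.2 (Averaging Backward Euler does not suffice).** For $\mathrm{IRON}_{\rm FI}$, Lemma 3.5 gives $z_{k+1}=Z_k+O(\|z_k-Z_k\|/\alpha)$. Hence $\limsup_k\mathbb E\|z_k\|\le C\sigma_\alpha$, and then

$$
\limsup_k\|\mathbb Ex_k-\bar x_\alpha\|\le C\sigma_\alpha/\alpha .
$$

On the function constructed in Appendix A.7 with $\nu=0$, the time averages of the iterates therefore still have limiting mean-square error $\Omega(1/\alpha)$.

### 3.5 Quadratic objectives: the optimal constant

**Proposition 3.2 (Optimal constant).** Let $f\in\mathcal S$ be quadratic with Hessian $H$. Every A-stable Runge–Kutta method of classical order at least three satisfies

$$
\liminf_{\alpha\to\infty}\alpha^2\,\mathcal E(\alpha,f)\ge
6\gamma^2\Big[\frac1\beta\operatorname{tr}(H^{-2}\Sigma)+\beta\gamma\operatorname{tr}(H^{-3}\Sigma)\Big].
$$

Equality holds if and only if $R(t)=\dfrac{12+6t+t^2}{12-6t+t^2}$, the stability function of the two-stage Gauss method.

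**Proof.** See Appendix A.8.

## 4 Algorithms

We restate (7) as pseudocode. Each resolvent is evaluated by (5).

**Algorithm 1: antithetic resolvent method**

1. **Input:** $x_0,v_0,\mu,\gamma,\alpha$. Set $h=\alpha/4$, $z_0=(x_0,\,v_0+(\mu/\gamma)x_0)$ and $q_0=z_0-hF(z_0)$.
2. For $k=0,1,\dots$:
   - Obtain $\zeta_k\sim\mathcal N(0,\Sigma/\alpha)$ and set $N_k=(0,\zeta_k)$.
   - Compute $Y_2=\mathcal R_h(z_k+hN_k)$ and $Y_3=\mathcal R_h(2q_k-z_k-hN_k)$.
   - Set $q_{k+1}=q_k+2(Y_2-Y_3)$ and $z_{k+1}=\mathcal R_h(q_{k+1})$.
   - Output $x_{k+1}$, the first block of $z_{k+1}$.

**Remark 4.1 (Cost).** The three proximal subproblems share one parameter $\lambda$, and the first two can be solved in parallel. Outside these subproblems, a gradient is needed only at initialization.

## 5 Conclusion and future work

For frozen damping and additive Gaussian noise, the optimal large-step order among admissible general linear methods is $\alpha^{-2}$. A method with three proximal evaluations attains it on all smooth strongly convex objectives. On that class, the $1/\alpha$ law of [10] cannot be improved by any admissible nonsingular Runge–Kutta method.

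Our bounds do not cover coefficients that depend on $\alpha$, inexact solves, or partitioned schemes such as NAG-GS [11]. It also remains open whether a method of the form (3) can attain $\alpha^{-2}$ on all of $\mathcal S$ when the noise is not symmetric.

## A Appendix - Proofs

### A.1 Proof of Lemma 3.2

Let $\mathcal H$ be the $d$-dimensional space of functions $P(t)/\prod_i(1-\xi_it)$, where $P$ is a complex polynomial of degree less than $d$. Equip it with the inner product of the Hardy space $H^2$. By Cramer's rule, $\mathcal H$ contains

$$
\hat\eta(t)=\sum_j\eta_jt^j=p^\top(I-t\mathbf M)^{-1}q .
$$

It also contains the Takenaka–Malmquist functions

$$
\chi_j(t)=\frac{\sqrt{1-|\xi_j|^2}}{1-\xi_jt}\prod_{i<j}\frac{t-\bar\xi_i}{1-\xi_it},\qquad j=1,\dots,d .
$$

Each factor in the product has modulus one on the unit circle, so $\|\chi_j\|_{H^2}=1$. Taking the inner product with $(1-\xi_jt)^{-1}$ evaluates a function at $\bar\xi_j$. After cancelling the common unimodular factors, this gives $\langle\chi_l,\chi_j\rangle=0$ for $l>j$.

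The $\chi_j$ are therefore an orthonormal basis of $\mathcal H$. By Cauchy–Schwarz,

$$
|\hat\eta(1)|^2\le\|\hat\eta\|_{H^2}^2\sum_j|\chi_j(1)|^2=T\sum_j\eta_j^2 .
$$

The trace formula follows from $\operatorname{Re}\frac{1+\xi}{1-\xi}=\frac{1-|\xi|^2}{|1-\xi|^2}$, since $\mathbf M$ is real. ∎

### A.2 Proof of Proposition 3.1

In an orthonormal eigenbasis of the Hessian, the method decouples. Coordinate $i$ is driven by independent noise of variance $\Sigma_{ii}/\alpha$. Fix this coordinate and write $a=a_i$. The recursion has the form

$$
y_{k+1}=\mathbf My_k+q\,\zeta_k,\qquad x_k=p^\top y_k,\qquad y_k\in\mathbb R^{2r},
$$

where

$$
\mathbf M=V\otimes I+(B\otimes\alpha J_a)(I-A\otimes\alpha J_a)^{-1}(U\otimes I).
$$

Triangularizing $J_a$ shows that the eigenvalues of $\mathbf M$ are those of $M(\alpha s_+)$ together with those of $M(\alpha s_-)$. By stability, they lie in the open unit disc for large $\alpha$. Thus $T(\alpha,a)$ is the positive number $T$ of Lemma 3.2.

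Suppose for a moment that the input is a constant $\zeta$. The field $F_k$ then vanishes at $Z=(\zeta/a,\beta\zeta/a)$. By preconsistency, $y^{(j)}=\mathbf u_jZ$ is a fixed point of (3), with all stages equal to $Z$. Its position output is $\zeta/a$. Hence

$$
\sum_j\eta_j=p^\top(I-\mathbf M)^{-1}q=\frac1a .
$$

For the random input, Lemma 3.2 now gives

$$
\lim_k\mathbb Ex_k^2=\frac{\Sigma_{ii}}{\alpha}\sum_j\eta_j^2\ge\frac{\Sigma_{ii}}{\alpha\,a^2\,T(\alpha,a)} .
$$

Sum over $i$ and use $a_i\le\ell$. ∎

### A.3 Proof of Lemma 3.3

By stability, $\det(I-M(t))$ is a nonzero rational function, and $\Phi$ is a nonzero real rational function. Therefore $\Phi(t)\sim K(-t)^p$ at infinity, for some real $K\ne0$ and some integer $p$.

Whenever $\Phi(t)$ is defined and $M(t)$ has spectral radius at most one, $\operatorname{Re}\Phi(t)\ge0$. We claim that there is a $\vartheta_0>\pi/4$ such that this holds far out on every ray $t=-\alpha e^{i\vartheta}$ with $0\le\vartheta<\vartheta_0$.

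For an A-stable method, take $\vartheta_0=\pi/2$. Otherwise (4) holds, which means $\ell>\beta^2/2$. For $a\in[\beta^2/4,\ell]\subset[m,\ell]$, we have $-s_\pm(a)=\sqrt a\,e^{\pm i\vartheta}$ with $\cos\vartheta=\beta/(2\sqrt a)$. These angles fill an interval $[0,\vartheta_0]$ with $\vartheta_0>\pi/4$. Stability then gives the claim.

It follows that $K\cos(p\vartheta)\ge0$ on $[0,\vartheta_0)$. Taking $\vartheta=0$ gives $K>0$. If $p\ge2$, an angle slightly larger than $\pi/(2p)$ gives a contradiction. Hence $p\le1$. ∎

### A.4 Proof of Lemma 3.4

For a small $\theta>0$, set

$$
\mathcal V(u)=\tfrac12\|u_1\|^2+\Psi(u_2)-\Psi(0)-\theta\langle u_1,u_2\rangle .
$$

If $\theta\le\frac12\min(1,1/\ell)$, then $c\|u\|^2\le\mathcal V(u)\le C\|u\|^2$. The gradient of $\mathcal V$ is Lipschitz and vanishes at $0$.

Write $P=\nabla\Psi(u_2)$, so that $\|u_2\|\le\ell\|P\|$. Then

$$
\begin{aligned}
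\langle\nabla\mathcal V,K_\Psi\rangle
&=\langle u_1-\theta u_2,P\rangle+\langle P-\theta u_1,\beta P-u_1\rangle\\
&=\beta\|P\|^2+\theta\|u_1\|^2-\theta\langle u_2,P\rangle-\theta\beta\langle u_1,P\rangle\\
&\ge\big(\beta-\theta\ell-\tfrac12\theta\beta^2\big)\|P\|^2+\tfrac12\theta\|u_1\|^2 .
\end{aligned}
$$

Fix $\theta$ so small that the first coefficient is positive. Then $\langle\nabla\mathcal V,K_\Psi\rangle\ge c\|u\|^2$.

Smoothness of $\mathcal V$ and the two hypotheses give

$$
\mathbb E_k\mathcal V(u_{k+1})\le\mathcal V(u_k)-c\delta\|u_k\|^2+C\big(\delta^2\|u_k\|^2+\delta\varepsilon\|u_k\|+\varepsilon^2\big).
$$

Use $2\delta\varepsilon\|u_k\|\le\delta^2\|u_k\|^2+\varepsilon^2$. For small $\delta$, and with new constants, the right-hand side is at most $(1-c\delta)\mathcal V(u_k)+C\varepsilon^2$. Take expectations and iterate. ∎

### A.5 Proof of Theorem 3.2

We apply Lemma 3.4 to $q_k$. Since $z_k=\mathcal R_h(q_k)$, Lemma 3.1 gives

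$$
\|z_k\|\le C\|q_k\|/h. \tag{10}
$$

Apply Lemma 3.1 to the two stages in (7). Using (10) and the Lipschitz continuity of $G$, we obtain

$$
\|Y_2-G(N_k)\|+\|Y_3-G(2q_k/h-N_k)\|\le C\big(\|q_k\|/h^2+\|\zeta_k\|/h\big).
$$

Consequently,

$$
q_{k+1}-q_k=-2\big[G(2q_k/h-N_k)-G(N_k)\big]+O\big(\|q_k\|/h^2+\|\zeta_k\|/h\big). \tag{11}
$$

Define

$$
\Psi(w)=\frac{h^2}{4}\,\mathbb E\,\phi^*(2w/h+\zeta_0)-\frac h2\langle\bar x_\alpha,w\rangle .
$$

This function is $1/\ell$-strongly convex and $1/m$-smooth. Its gradient is

$$
\nabla\Psi(w)=\frac h2\,\mathbb E\big[g(2w/h+\zeta_0)-g(\zeta_0)\big],
$$

which vanishes at $w=0$.

The vector $N_k$ is symmetric and independent of $q_k$. By (8),

$$
2\,\mathbb E_k\big[G(2q_k/h-N_k)-G(N_k)\big]
=2\,\mathbb E_k\big[G(2q_k/h+N_k)-G(N_k)\big]=\frac4h\,K_\Psi(q_k).
$$

Thus (11) gives the first hypothesis of Lemma 3.4, with $\delta=4/h=16/\alpha$ and $\varepsilon=\sigma_\alpha$. It also gives

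$$
\|q_{k+1}-q_k\|\le C(\|q_k\|/h+\|\zeta_k\|).
$$

This implies square integrability and the second hypothesis. Therefore

$$
\mathbb E\|q_k\|^2\le C(1-c/\alpha)^k\|q_0\|^2+C\sigma^2 .
$$

Since $F$ is Lipschitz and $F(0)=0$, we have $\|q_0\|\le Ch\|z_0\|$. Combining these bounds with (10) gives

$$
\mathbb E\|z_k\|^2\le C(1-c/\alpha)^k\|z_0\|^2+C\sigma^2/\alpha^2 .
$$

The norms of $(x,w)$ and $(x,v)$ are equivalent, which completes the proof. ∎

### A.6 Proof of Lemma 3.5

The stage equations are equivalent to $\alpha F_k(Y_i)=\sum_j(A^{-1})_{ij}(Y_j-z_k)$, that is,

$$
Y_i=G\Big(N_k+\frac1\alpha\sum_j(A^{-1})_{ij}(z_k-Y_j)\Big). \tag{12}
$$

For $\alpha\ge C$, the right-hand side is a contraction in the stages, so there is a unique solution. Since $Z_k=G(N_k)$,

$$
\max_i\|Y_i-Z_k\|\le\frac C\alpha\Big(\|z_k-Z_k\|+\max_j\|Y_j-Z_k\|\Big).
$$

For large $\alpha$, this gives $\max_i\|Y_i-Z_k\|\le C\|z_k-Z_k\|/\alpha$. Replacing each $Y_j$ by $Z_k$ on the right of (12) therefore causes an error $O(\|z_k-Z_k\|/\alpha^2)$. Finally, $z_{k+1}=z_k+\sum_ie_i(Y_i-z_k)$. ∎

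### A.7 Proof of Theorem 3.3

**Item 1.** Here $\Phi=(1+R)/(1-R)$. If $\sum_ie_i\ne0$, then (9) shows that $\Phi$ is bounded at infinity. Proposition 3.1 then gives $\liminf_\alpha\alpha\,\mathcal E>0$ on every quadratic, which suffices.

Assume now that $\sum_ie_i=0$, and put $\omega=-\sum_ie_id_i$. Lemma 3.3 and (9) force $\omega\ne0$. Since $-1$ is an eigenvalue of $J_m$, stability gives $R(-\alpha)<1$ for large $\alpha$. Hence $\omega>0$.

*The objective.* Choose a coordinate with $\Sigma_{ii}>0$, and use the quadratic $\mu x_j^2/2$ in every other coordinate. The method decouples, so we may assume $n=1$. Fix $a\in(m,\ell)$, and define $\phi$ by $\phi(0)=0$ and $\phi'=g^{-1}$, where

$$
g(p)=\frac pa+\theta\,\psi(p),\qquad \psi(p)=\int_0^{|p|}\min(t^\nu,1)\,dt .
$$

The function $\psi$ is nonnegative and $1$-Lipschitz. For small $\theta>0$, the slopes of $g$ lie in $[1/\ell,1/m]$, so $f=\gamma\phi\in\mathcal S$. If $\nu>0$, then $g'$ is $\nu$-Hölder, and so is $\phi''=1/(g'\circ\phi')$. Thus $f\in\mathcal S^\nu$.

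For $|p|\le1$ we have $\psi(p)=|p|^{1+\nu}/(1+\nu)$. Hence, whenever $\sigma_\alpha\le1$,

$$
\bar x_\alpha=\theta\,\mathbb E\psi(\zeta_0)\ge c\,\theta\,\sigma_\alpha^{1+\nu}. \tag{13}
$$

*A moment bound.* Since $\sum_ie_i=0$, Lemma 3.5 becomes

$$
z_{k+1}-z_k=\sum_ie_i\Big[G\Big(N_k+\frac{d_i}\alpha(z_k-Z_k)\Big)-G(N_k)\Big]+\rho_k . \tag{14}
$$

The map $G$ equals $-J_a^{-1}$ plus a map with Lipschitz constant $O(\theta)$. Therefore

$$
z_{k+1}=z_k+\frac\omega\alpha J_a^{-1}(z_k-Z_k)+O\Big(\frac{\theta+1/\alpha}{\alpha}\,\|z_k-Z_k\|\Big),
$$

with a constant independent of $\theta$.

The matrix $J_a^{-1}$ is Hurwitz. In a suitable inner-product norm $|\cdot|_*$, the matrix $I+(\omega/\alpha)J_a^{-1}$ thus has norm at most $1-2c/\alpha$ for large $\alpha$. Fix $\theta$ small enough. For all large $\alpha$,

$$
|z_{k+1}|_*\le(1-c/\alpha)|z_k|_*+C|Z_k|_*/\alpha .
$$

Since $\mathbb E\|Z_k\|\le C\sigma_\alpha$, the sequence $\mathbb E\|z_k\|$ is bounded, and $\limsup_k\mathbb E\|z_k\|\le C\sigma_\alpha$.

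*The mean position.* Let $\pi(x,w)=w-\beta x$, the physical velocity. By (8), $\pi(G(p))=-p_1$ exactly. Applying $\pi$ to (14) therefore removes the nonlinearity in $z_k$:

$$
\pi(z_{k+1})-\pi(z_k)=\frac\omega\alpha\big(x_k-g(\zeta_k)\big)+\pi(\rho_k).
$$

Take expectations and average over $0\le k<K$. The left-hand side telescopes and tends to zero as $K\to\infty$. By the moment bound,

$$
\limsup_{K\to\infty}\Big|\frac1K\sum_{k<K}\mathbb Ex_k-\bar x_\alpha\Big|\le\frac{C\sigma_\alpha}{\alpha}.
$$

Together with (13), this gives

$$
\mathcal E(\alpha,f)^{1/2}\ge\limsup_k|\mathbb Ex_k|\ge c\,\theta\,\sigma^{1+\nu}\alpha^{-(1+\nu)/2}-C\sigma\alpha^{-3/2}.
$$

Since $\nu\le1$, the first term dominates as $\alpha\to\infty$.

**Item 2.** The two-stage Gauss method [7] has $b^\top=(\frac12,\frac12)$ and

$$
A^{-1}=\begin{pmatrix}3&-3+2\sqrt3\\-3-2\sqrt3&3\end{pmatrix}.
$$

Thus $e^\top=\sqrt3\,(-1,1)$ and $d^\top=2\sqrt3\,(1,-1)$. With $\tau=2\sqrt3/\alpha$, Lemma 3.5 gives

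$$
z_{k+1}-z_k=-\sqrt3\,\big[G(N_k+\tau(z_k-Z_k))-G(N_k-\tau(z_k-Z_k))\big]+\rho_k . \tag{15}
$$

Define

$$
\Psi(w)=\frac1{2\tau^2}\,\mathbb E\sum_{\pm}\phi^*\big(\zeta_0\pm\tau(w-\beta g(\zeta_0))\big).
$$

This function is $1/\ell$-strongly convex and $1/m$-smooth, and

$$
\|\nabla\Psi(0)\|\le(\beta/m)\,\mathbb E\|g(\zeta_0)\|\le C\sigma_\alpha .
$$

Its minimizer $\bar w$ therefore satisfies $\|\bar w\|\le C\sigma_\alpha$. We also have $\|\bar x_\alpha\|\le\sigma_\alpha/m$.

Put $u_k=z_k-(\bar x_\alpha,\bar w)$ and $\delta=12/\alpha$. By (8), the conditional mean of the main term in (15) is

$$
-\delta\big(\nabla\Psi(w_k),\ \beta\nabla\Psi(w_k)-(x_k-\bar x_\alpha)\big)=-\delta K_{\Psi(\bar w+\cdot)}(u_k).
$$

Moreover,

$$
\|z_k-Z_k\|\le\|u_k\|+C(\sigma_\alpha+\|\zeta_k\|),\qquad \|z_{k+1}-z_k\|\le C\delta\|z_k-Z_k\| .
$$

Both hypotheses of Lemma 3.4 hold with $\varepsilon=\delta\sigma_\alpha$. Hence $\limsup_k\mathbb E\|u_k\|^2\le C\delta\sigma_\alpha^2$, which is the first claim.

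It remains to bound $\bar x_\alpha$. For $\nu=0$, the bound $\|\bar x_\alpha\|\le\sigma_\alpha/m$ suffices. For $\nu>0$, let $D$ be the Hölder constant of $\nabla^2\phi$, so that

$$
\|\nabla\phi(x)-\nabla^2\phi(0)x\|\le D\|x\|^{1+\nu}.
$$

Put $x=g(\zeta_0)$ and take expectations. Since $\mathbb E\zeta_0=0$ and $1+\nu\le2$,

$$
m\|\bar x_\alpha\|\le D\,\mathbb E\|g(\zeta_0)\|^{1+\nu}\le D(\sigma_\alpha/m)^{1+\nu}.
$$

Therefore $\mathcal E\le2\|\bar x_\alpha\|^2+C\sigma^2/\alpha^2=O(\alpha^{-1-\nu})$. ∎

### A.8 Proof of Proposition 3.2

If $R(\infty)\ne1$, then $\Phi$ is bounded at infinity, and $\alpha^2\mathcal E\to\infty$ by Proposition 3.1. Otherwise, Lemma 3.3 and stability give $R(t)=1+\omega/t+O(|t|^{-2})$ with $\omega>0$.

*The limit.* Fix an eigendirection of $H$, and write $J=J_{a_i}$ and $\mathbf R=R(\alpha J)$. The recursion is $z_{k+1}=\mathbf Rz_k+(I-\mathbf R)Z_k$. Write $\operatorname{Cov}(Z_k)=S/\alpha$, and let $P/\alpha^2$ be the stationary covariance. Then

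$$
\alpha(P-\mathbf RP\mathbf R^\top)=\alpha^2(I-\mathbf R)S(I-\mathbf R)^\top .
$$

The linear operator on the left converges to $X\mapsto-\omega(J^{-1}X+XJ^{-\top})$, which is invertible. The right-hand side converges to $\omega^2J^{-1}SJ^{-\top}$. Hence $P\to P_0$, where

$$
JP_0+P_0J^\top=-\omega S .
$$

In the coordinates $(x,w-\beta x)$, we have $J=\begin{pmatrix}0&1\\-a_i&-\beta\end{pmatrix}$ and $S=\operatorname{diag}(\Sigma_{ii}/a_i^2,0)$. Solving the three scalar equations gives

$$
(P_0)_{11}=\frac{\omega\Sigma_{ii}}{2a_i^2}\Big(\frac1\beta+\frac\beta{a_i}\Big).
$$

Summing over $i$ shows that $\lim_\alpha\alpha^2\mathcal E$ is $\omega/12$ times the stated bound.

*The inequality $\omega\ge12$.* A real rational function is *positive real* if it is analytic with nonnegative real part on $\operatorname{Re}s>0$. We use a classical fact [2]: subtracting the pole terms at $0$ and $\infty$ from a positive real function leaves a positive real function, possibly zero.

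By A-stability, $\Phi(-s)$ is positive real. It behaves like $2s/\omega$ at infinity. Order three gives

$$
\Phi(-s)=\coth(s/2)+O(s^2)=\frac2s+\frac s6+O(s^2)\qquad(s\to0).
$$

Hence

$$
\chi(s):=\Phi(-s)-\frac2s-\frac{2s}\omega=\Big(\frac16-\frac2\omega\Big)s+O(s^2)
$$

is positive real. Taking small $s>0$ gives $\omega\ge12$.

If $\omega=12$, then $\chi$ vanishes to order at least two at the origin. A nonzero function with such a zero has negative real part somewhere in the right half-plane, so $\chi\equiv0$. Thus $\Phi(-s)=2/s+s/6$, which is equivalent to the stated formula for $R$. Conversely, that function has $\omega=12$. ∎

## References

1. Bréhier, C.-E., Vilmart, G.: High-order integrator for sampling the invariant distribution of a class of parabolic SPDEs with additive space-time noise. arXiv:1505.05061
2. Brune, O.: Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. Journal of Mathematics and Physics **10**, 191–236 (1931)
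3. Burrage, K., Lenane, I., Lythe, G.: Numerical methods for second-order stochastic differential equations. SIAM Journal on Scientific Computing **29**(1), 245–264 (2007)
4. Butcher, J.C.: General linear methods. Acta Numerica **15**, 157–256 (2006)
5. Dahlquist, G.G.: A special stability problem for linear multistep methods. BIT **3**(1), 27–43 (1963)
6. Dieuleveut, A., Durmus, A., Bach, F.: Bridging the gap between constant step size stochastic gradient descent and Markov chains. Annals of Statistics **48**(3), 1348–1382 (2020)
7. Hairer, E., Wanner, G.: Solving Ordinary Differential Equations II, 2nd edn. Springer (1996)
8. Hammersley, J.M., Morton, K.W.: A new Monte Carlo technique: antithetic variates. Proceedings of the Cambridge Philosophical Society **52**, 449–475 (1956)
9. Ivanov, T., Anderson, B.D.O., Absil, P.-A., Gevers, M.: Using $H^2$ norm to bound $H^\infty$ norm from above on real rational modules. In: European Control Conference (2009)
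10. Leplat, V., Hildebrand, R.: IRON: Implicit Resolvent Optimization under Noise. arXiv:2605.04561 (2026)
11. Leplat, V., Merkulov, D., Katrutsa, A., Bershatsky, D., Tsymboi, O., Oseledets, I.: NAG-GS: Semi-implicit, accelerated and robust stochastic optimizer. arXiv:2209.14937
12. Li, T., Abdulle, A., E, W.: Effectiveness of implicit methods for stiff stochastic differential equations. Communications in Computational Physics **3**(2), 295–307 (2008)
13. Mohammadi, H., Razaviyayn, M., Jovanović, M.R.: Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920
14. Van Scoy, B., Lessard, L.: The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059
15. Zhang, Y., Huo, D., Chen, Y., Xie, Q.: Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023
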